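\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\var}{{\sf var}}
\newcommand{\ind}{{\mathbb{I}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}^{\omega}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf Exactly unbiased estimation of the\\[0.2cm] Kullback--Leibler divergence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.5cm
{\small
{\bf Abstract} We construct estimates of the Kullback--Leibler divergence that are exactly unbiased for every pair of probability measures in $\R^d$. They use two independent i.i.d.\ samples whose common size is random, with mean $n(1+o(1))$. The same estimates are $L^1$-consistent whenever the divergence is finite, and asymptotically efficient for positive densities on a cube with any H\"older smoothness above $d/4$. We then determine the price of unbiasedness. For densities with a regularly varying modulus of smoothness $\omega$, an unbiased sequential estimate with finite variance and finite mean sample size exists if and only if $\int_0^1\omega(h)h^{-1-d/4}\,dh<\infty$. This is one case of an integral test covering all moments of the estimate of order above one and all moments of the sample size of order below two. Over the class of continuous densities no moment beyond the first can be guaranteed. Exactly unbiased estimates of mutual information and of differential entropy follow.}

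\vskip0.2cm
\noindent
{\bf AMS (2020) Subject Classification} 62G05, 62G20, 62L12, 94A17

\section{Introduction}

The Kullback--Leibler divergence is the basic measure of discrepancy in information theory, statistics and machine learning. Mutual information and differential entropy are both expressed through it. For probability measures $\PP$ and $\QQ$ on $\R^d$ it equals
\begin{equation}\label{div}
D(\PP||\QQ):=\int_{\R^d}\log\frac{d\PP}{d\QQ}\,d\PP
\end{equation}
when $\PP\ll\QQ$, and $+\infty$ in the remaining case. We often abbreviate it to $D$.

When the measures are accessible only through samples, the main difficulty in estimating \eqref{div} is bias. Bulinski and Dimitrov \cite{BD} studied the nearest neighbor statistic of \cite{WKV2}, a two-sample analogue of the Kozachenko--Leonenko entropy estimate \cite{KL}. They proved its asymptotic unbiasedness and $L^2$-consistency under integrability conditions on logarithms of distances and on the maximal and minimal ball averages of the densities. For the entropy estimate, Devroye and Gy\"orfi \cite{DG} later found the exact condition of $L^1$-consistency. Consistent divergence estimates based on partitions are given in \cite{WKV1}. All these are limit statements. At a given sample size there remains a bias of unknown magnitude, which is not reduced by averaging independent replications. We ask whether the word ``asymptotic'' can be dropped, together with all assumptions on the measures, and what then becomes of the $L^2$ theory.

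With a bounded number of observations this is impossible: the mean of a statistic is a polynomial along each segment of distributions, and \eqref{div} is not (cf.\ \cite{Paninski}). A random number of observations is known to help for discrete distributions \cite{MSS}, \cite{KFW}. Those constructions count repeated values, which never occur for continuous data. Multilevel Monte Carlo methods for information quantities, such as \cite{Goda}, need to evaluate a likelihood. We are not aware of an earlier unbiased estimate of \eqref{div} that uses only samples from arbitrary distributions.

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb{N}$, be i.i.d.\ with law $\PP\otimes\QQ$. Let $U$ be uniform on $[0,1]$ and independent of them, and set $\F_t:=\sigma(U,Z_1,\ldots,Z_t)$. A \emph{sequential estimate} is a pair $(T,N)$, where $N\geq1$ is a stopping time and $T$ is a real $\F_N$-measurable variable. Both are fixed measurable functions of $(U,Z_1,Z_2,\ldots)$. The estimate is \emph{unbiased at} $(\PP,\QQ)$ if
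\begin{equation}\label{unb}
N<\infty\ \mbox{a.s.},\qquad \e T^-<\infty,\qquad \e T=D(\PP||\QQ)\in[0,\infty].
\end{equation}
It is \emph{universally unbiased} if \eqref{unb} holds for all Borel probability measures $\PP$, $\QQ$ on $\R^d$. Procedures that choose adaptively which source to sample next are included, with $N$ the total number of draws.

We show that universally unbiased estimates exist and can be made efficient for smooth densities. Our principal result is a necessary and sufficient condition for finiteness of prescribed moments of $T$ and $N$. The reason behind it is as follows. An oscillation of a density with amplitude $w$ on the scale $h$ changes $D$ by about $w^2$, but cannot be detected from fewer than about $h^{-d/2}w^{-2}$ observations. An unbiased estimate has to respond to every scale, and we prove that the costs of different scales add up, whatever stopping rule is used. The sequential Cram\'er--Rao bound of Wolfowitz \cite{Wolfowitz} does not detect this obstruction, since it is finite for all the smooth densities considered below.

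Several ingredients come from earlier work. Removal of bias by sampling a term of a telescoping series is due to McLeish \cite{McLeish} and Rhee and Glynn \cite{RG}. Cancellation of linear terms by splitting the sample is used as in Blanchet and Glynn \cite{BG}. Our estimate for smooth densities adapts the Taylor expansion method of \cite{BM}, \cite{KP}, \cite{TLRV}. For fixed sample sizes the role of smoothness $d/4$ is classical \cite{BR}, \cite{BM}, \cite{KKPW}, and efficient (biased) estimates of the divergence are given in \cite{BS}, \cite{HM}. Perturbations with random signs are a standard device \cite{Ingster}, \cite{BR}; for a fixed sample size they are analyzed by the chain rule in \cite{BCL}. Lower bounds for the variance under constraints on the bias, again for fixed sample sizes, can be found in \cite{LB}, \cite{DSH}.

Section 2 contains the statements. Theorems \ref{th1}, \ref{th2} and \ref{th3} are proved in Sections 3, 4 and 5. Routine auxiliary results are verified in the Appendix.

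\section{Main results}

Put $I:=[0,1]^d$. By a \emph{modulus of index} $\beta>0$ we mean a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(1)=1$ and $\omega(th)/\omega(h)\to t^{\beta}$, $h\to0$, for each $t\in(0,1)$. Let $\HH$ consist of the probability densities $f$ on $I$ that are continuous, strictly positive and have the following property. There is a constant $A=A(f)$ such that, on every cube of side $h$ in $I$ with edges parallel to the axes, $f$ differs by at most $A\omega(h)$ from a polynomial of degree at most $\lfloor\beta\rfloor$. For $\omega(h)=h^{\beta}$ this is H\"older smoothness of order $\beta$, understood in the Zygmund sense if $\beta$ is an integer.

If $\PP$ and $\QQ$ have continuous positive densities $p$ and $q$ on $I$, we set $\rho:=p/q$ and
\begin{equation}\label{lin}
\Lambda_n:=\frac1n\sum_{t=1}^n\big(\log\rho(X_t)-D+1-\rho(Y_t)\big),\qquad
\sigma^2:=\var\log\rho(X_1)+\var\,\rho(Y_1).
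\end{equation}
The summands are bounded and centered, with variance $\sigma^2$. This $\sigma^2$ is the efficient asymptotic variance for estimating $D$ from $n$ pairs, see \cite{BS}.

\begin{thm}\label{th1}
For each $d$ there are sequential estimates $(T_n,N_n)$, $n\in\mathbb{N}$, such that $N_n\geq n$ is a function of $U$ alone, $\e N_n/n\to1$, and the following statements hold.

\noindent
$1)$ Every $(T_n,N_n)$ is universally unbiased.

\noindent
$2)$ $\e|T_n-D(\PP||\QQ)|\to0$ whenever $D(\PP||\QQ)<\infty$.

\noindent
$3)$ If $\PP$ and $\QQ$ have strictly positive densities on $I$ of some H\"older smoothness greater than $d/4$, then
$$
n\,\var\,T_n\to\sigma^2,\qquad \sqrt n\,(T_n-D)\stackrel{law}{\to}\mathcal{N}(0,\sigma^2),\qquad n\to\infty.
$$
\end{thm}

The estimates use no knowledge of the smoothness or of bounds on the densities. The next theorem describes exactly which moments are compatible with unbiasedness.

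\begin{thm}\label{th2}
Let $\omega$ be a modulus, $s>1$, $0<a<2$ and $\gamma:=a(1-1/s)$. The following statements are equivalent.

\noindent
{\rm(i)} One has
\begin{equation}\label{test}
\int_0^1\frac{\omega(h)^{2(1-\gamma)}}{h^{\gamma d/2}}\,\frac{dh}{h}<\infty.
\end{equation}

\noindent
{\rm(ii)} There is a universally unbiased estimate $(T,N)$, with $N$ a function of $U$ alone, such that $\e N^a<\infty$, and $\e|T|^s<\infty$ for all $p,q\in\HH$.

\noindent
{\rm(iii)} There is a sequential estimate $(T,N)$ which, for $\QQ$ uniform on $I$ and every $p\in\HH$, is unbiased and satisfies $\e N^a<\infty$, $\e|T|^s<\infty$.
\end{thm}

No uniformity in $p$ is required in (iii). Thus the set of attainable moments is not enlarged by stopping adaptively, by knowing $\QQ$, or by giving up unbiasedness outside $\HH$. Evaluating \eqref{test} for a power function gives the following.

\begin{cor}\label{cor1}
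For $\omega(h)=h^{\beta}$, statements {\rm(ii)} and {\rm(iii)} hold if and only if
$$
a\Big(1-\frac1s\Big)<\frac{4\beta}{4\beta+d}.
$$
In particular, for estimates unbiased on this class, and with moments required to be finite throughout the class:

\noindent
$1)$ finite variance and finite mean sample size are compatible if and only if $\beta>d/4$;

\noindent
$2)$ a finite moment of order $s$ and finite mean sample size are compatible if and only if $s<1+4\beta/d$;

\noindent
$3)$ $T$ and $N$ cannot both have finite variance, however large $\beta$ is.
\end{cor}

\begin{rem}\label{rem1}
\normalfont
Unbiasedness demands strictly more than efficiency. Take $\omega(h)=h^{d/4}\log^{-\kappa}(e/h)$ with $0<\kappa\leq1$. By \eqref{fixed} below, there is an estimate based on exactly $n$ pairs which is asymptotically efficient on $\HH$ and has bias $o(n^{-1/2})$. Yet \eqref{test} fails for $s=2$, $a=1$. So on this class the bias cannot be removed while both the variance and the mean sample size stay finite.
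\end{rem}

Without a modulus of continuity nothing beyond integrability can be guaranteed, even if no moment of $N$ is required. Let $\mathcal{C}$ be the complete metric space of continuous densities on $I$ with values in $[1/2,3/2]$, equipped with the uniform distance.

\begin{thm}\label{th3}
Let $\QQ$ be uniform on $I$ and let $(T,N)$ be unbiased for every $p\in\mathcal{C}$. Let $G:\R_+\to\R_+$ be measurable, with $G(t)/t\to\infty$ as $t\to\infty$. Then $\e G(|T|)=\infty$ for all $p$ in a dense $G_\delta$ subset of $\mathcal{C}$.
\end{thm}

This applies in particular to the functions $t\log\cdots\log t$ used for uniform integrability in \cite{BD}.

\begin{cor}\label{cor2}
There are sequential estimates with finite mean sample size which are exactly unbiased for

\noindent
$1)$ the mutual information of two random vectors, whatever their joint law;

\noindent
$2)$ the differential entropy $-\int p\log p\in[-\infty,\infty)$ of every random vector $X$ in $\R^d$ that has a density $p$ and satisfies $\e\log(1+\|X\|)<\infty$.
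\end{cor}

\begin{rem}
\normalfont
The divergence is preserved by Borel injections into $\R$. Hence statements 1) and 2) of Theorem \ref{th1} extend to every standard Borel space. Our positive results on variance and higher moments are confined to positive densities on a cube, and no attempt is made to optimize constants.
\end{rem}

\section{Proof of Theorem \ref{th1}}

We write $\|\cdot\|_s$ for the norm in $L^s(\p)$. For a function on $I$, $|\cdot|_2$ and $|\cdot|_\infty$ are its $L^2(I)$ norm and its supremum norm. Positive constants $C$, $c$ may change from line to line. They may depend on $d$, $\omega$, on the exponents involved and, in statements about $p,q\in\HH$, on $p$ and $q$. They never depend on the scale or on the sample size. We prove a more general statement.

\begin{prop}\label{prop}
Let $\omega$, $s$, $a$, $\gamma$ be as in Theorem \ref{th2} and assume \eqref{test}. Then there are estimates $(T_n,N_n)$, with $N_n\geq n$ a function of $U$, that have properties $1)$ and $2)$ of Theorem \ref{th1} and satisfy
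\begin{equation}\label{propbounds}
\e(N_n-n)^a=o(n^a),\qquad \|T_n-D-\Lambda_n\|_s=o(n^{-\gamma})\quad\mbox{for all }p,q\in\HH.
\end{equation}
Both left-hand sides are finite for each $n$.
\end{prop}

Theorem \ref{th1} is the case $\omega(h)=h^{d/4}\log^{-2}(e/h)$, $s=2$, $a=1$, $\gamma=1/2$. Indeed, \eqref{test} then holds, and by Taylor's formula $\HH$ contains all positive densities of H\"older smoothness greater than $d/4$. Statement 3) follows from \eqref{propbounds} and the central limit theorem for $\Lambda_n$.

The proof of Proposition \ref{prop} takes five steps. After the preliminary \textit{Step 1}, we build a rough statistic that is controlled for all measures (\textit{Step 2}) and a precise one for smooth densities (\textit{Step 3}). They are combined in \textit{Step 4}, and the bias is removed in \textit{Step 5}.

\medskip
\textit{Step 1}. For $j\geq0$ put
\begin{equation}\label{scales}
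K_j:=2^{jd},\qquad w_j:=\omega(2^{-j}),\qquad \nu_j:=K_j^{1/2}w_j^{-2},\qquad \varepsilon_j:=w_j^2\nu_j^{\gamma},
\end{equation}
and let $b:=\beta/d$. Since $w_j$ is nonincreasing and $w_{j+1}/w_j\to2^{-\beta}$, we have
\begin{equation}\label{reg}
w_j=K_j^{-b+o(1)},\qquad w_j\leq Cw_{j+1},\qquad 2^{d/2}\leq\nu_{j+1}/\nu_j\leq C.
\end{equation}
Condition \eqref{test} is equivalent to $\sum_j\varepsilon_j<\infty$. Let $n_j$ be the least power of two that is at least $4\nu_j$. Then $n_j$ divides $n_{j+1}$, $n_{j+1}\leq Cn_j$ and $n_j\geq2^{jd/2}$.

We use the following form of the Hoffmann-J{\o}rgensen inequality (see \cite{LT}, Theorem 6.20). If $W_1,\ldots,W_m$ are i.i.d.\ in a Hilbert space with norm $|\cdot|$, $\e|W_1|^2\leq v^2$ and $|W_1|\leq B$, then for every $r\geq1$
\begin{equation}\label{HJ}
\Big\|\,\Big|\frac1m\sum_{t=1}^m(W_t-\e W_t)\Big|\,\Big\|_r\leq C_r\Big(\frac{v}{\sqrt m}+\frac Bm\Big).
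\end{equation}

\textit{Step 2}. For $j\geq1$ and $l=\lfloor j/8\rfloor$, let $\mathcal{A}_j$ be the partition of $\R^d$ into the half-open dyadic cubes of side $2^{-l}$ in $[-2^l,2^l)^d$ and the complement of their union. Set $\phi(x,y):=x\log(x/y)$, with the usual conventions at zero, and
$$
\phi_\kappa(x,y):=\phi\big((1-\kappa)x+\kappa y,\ \kappa x+(1-\kappa)y\big),\qquad \kappa_j:=2^{-1-j/16}.
$$
Define
$$
D_j:=\sum_{A\in\mathcal{A}_j}\phi_{\kappa_j}\big(\PP(A),\QQ(A)\big).
$$
Let $H_j$ be the same sum with $\PP$ and $\QQ$ replaced by the empirical measures of $X_1,\ldots,X_{n_j}$ and $Y_1,\ldots,Y_{n_j}$.

\begin{lem}\label{l1}
$1)$ For arbitrary $\PP$, $\QQ$, the sequence $D_j$ is nondecreasing and tends to $D$. Moreover, $0\leq H_j\leq j$ and $\|H_j-D_j\|_r\leq C2^{-j/16}$ for each $r\geq1$, with $C=C(d,r)$.

\noindent
$2)$ If $p,q\in\HH$, then $D-D_j\leq C2^{-cj}$.
\end{lem}

This lemma and the next one are proved in the Appendix. No rate of convergence of $D_j$ is claimed for general measures. Monotonicity will take its place.

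\medskip
\textit{Step 3}. For $L\geq1$, split $I$ into congruent dyadic cubes, as many as possible but at most $L$. Let $\Pi_L$ be the orthogonal projection in $L^2(I)$ onto the functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each cube. Its kernel $\Pi_L(x,y)$ is bounded by $CL$ in absolute value and vanishes unless $x$ and $y$ lie in the same cube. So $\Pi_L$ also acts on finite measures, $|\Pi_Lg|_\infty\leq C|g|_\infty$, and
\begin{equation}\label{approx}
|f-\Pi_Lf|_\infty\leq C\omega(L^{-1/d}),\qquad f\in\HH.
\end{equation}
We identify a function on $I$ with the measure having this density.

\begin{lem}\label{l2}
Let $\mu$ be the empirical measure of $m$ independent points with a bounded density $f$ on $I$, and let $e:=\Pi_L(\mu-f)$. For a bounded nonrandom Borel function $g$ put $[g]:=|g|_2+m^{-1/2}|g|_\infty$. Then, for any $r\geq1$ and $\zeta>0$,
\begin{gather}
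\Big\|\int g\,d(\mu-f)\Big\|_r+\Big\|\int ge\,dx\Big\|_r\leq Cm^{-1/2}[g],\label{ma}\\
\big\|\,|ge|_2\big\|_r\leq C(L/m)^{1/2}[g],\label{mb}\\
\big\|\,|e|_\infty\big\|_r\leq CL^{\zeta}\max\{L/m,(L/m)^{1/2}\}.\label{mc}
\end{gather}
\end{lem}

Fix $j\geq1$ and write $K=K_j$, $m=n_j/4$. By \eqref{scales} and \eqref{reg},
\begin{equation}\label{mK}
m=K^{1/2+2b+o(1)},\qquad K^{1/2}/m\leq w_j^2.
\end{equation}
Split $Z_1,\ldots,Z_{n_j}$ into four blocks of length $m$, numbered $0,1,2,3$. Let $\mu_t$ be the $\R^2$-valued measure whose components are the empirical measures of the $X$'s and of the $Y$'s in block $t$, restricted to $I$. Introduce the resolutions
$$
L_*:=m^{1/(1+2b)},\qquad L_i:=\min\{K,\ m(K/m)^{i/2}\},\quad i=0,1,2.
$$
Thus $(L_0,L_1,L_2)$ equals $(K,K,K)$ if $K\leq m$, and $(m,\sqrt{mK},K)$ otherwise. Take the pilot estimate $\widehat u:=\Pi_{L_*}\mu_0$ of $u:=(p,q)$. For an $\R^2$-valued measure $\mu$, decompose $\mu-\widehat u$ into the four pieces
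\begin{gather*}
\delta_0(\mu):=\Pi_{L_0}\mu-\widehat u,\qquad \delta_1(\mu):=(\Pi_{L_1}-\Pi_{L_0})\mu,\\
\delta_2(\mu):=(\Pi_{L_2}-\Pi_{L_1})\mu,\qquad \delta_3(\mu):=\mu-\Pi_{L_2}\mu.
\end{gather*}
Call a tuple $(i_1,\ldots,i_k)\in\{0,1,2,3\}^k$ \emph{admissible} if $i_1+\ldots+i_k-\max_t i_t\leq2$. Define
\begin{equation}\label{V}
V:=\int_I\phi(\widehat u)\,dx+\sum_{k=1}^3\frac1{k!}\sum_{(i_1,\ldots,i_k)\ {\rm admissible}}\ \int_I\phi^{(k)}(\widehat u)\big(\delta_{i_1}(\mu_1),\ldots,\delta_{i_k}(\mu_k)\big)
\end{equation}
if both components of $\widehat u$ have positive infimum, and $V:=0$ otherwise. Here $\phi^{(k)}$ is the $k$-th derivative viewed as a $k$-linear form. An admissible tuple contains the index $3$ at most once, so each integrand involves at most one measure and its other factors are bounded functions. Hence $V$ is defined for every sample.

In the rest of this step $p,q\in\HH$ and $j$ is large.

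\textit{Part (3a)}. By \eqref{mK}, $L_*=K^{\lambda+o(1)}$ with $\lambda=(1+4b)/(2+4b)\in(1/2,1)$. Also $(L_*/m)^{1/2}=L_*^{-b}$. Put $\eta:=K^{\zeta}L_*^{-b}$. We can fix $\zeta>0$ so small that, for all large $j$,
\begin{equation}\label{zeta}
L_*\leq L_0,\qquad \eta^4\leq w_j^2,\qquad \eta^2\leq K/m,\qquad K^{4\zeta}\max\{K/m,1\}\leq m.
\end{equation}
The second inequality uses $\lambda>1/2$, the first and third use $\lambda<1$, and the last uses \eqref{mK}.

Apply \eqref{approx}, and \eqref{mc} with $\zeta/2$ in place of $\zeta$. We get $\|\,|\widehat u-u|_\infty\|_r\leq CK^{-\zeta/2}\eta$ for every $r$. So the event $\Omega_0:=\{|\widehat u-u|_\infty\leq\eta\}$ satisfies
\begin{equation}\label{bad}
\p(\Omega_0^c)=O(K^{-M})\quad\mbox{for every }M>0.
\end{equation}
In Parts (3b) and (3c) we condition on block $0$ and assume that $\Omega_0$ occurs. Then $u$ and $\widehat u$ take values in a fixed compact square in $(0,\infty)^2$, on which the first four derivatives of $\phi$ are bounded. Moreover,
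\begin{equation}\label{delta}
|\delta_i(u)|_\infty\leq C\eta\quad(0\leq i\leq3),\qquad |\delta_i(u)|_\infty\leq C\omega(L_{i-1}^{-1/d})\quad(1\leq i\leq3).
\end{equation}
Write $\delta_i(\mu_t)=\delta_i(u)+e_{i,t}$ and expand \eqref{V} by multilinearity.

\textit{Part (3b)}. Consider the terms containing no $e_{i,t}$. If all tuples were allowed, their sum would be the integral of the cubic Taylor polynomial of $\phi$ at $\widehat u$, evaluated at $u$. This differs from $D=\int_I\phi(u)\,dx$ by at most $C\eta^4\leq Cw_j^2$.

An inadmissible tuple either contains the index $3$ twice, or has length three and, after sorting, dominates $(1,2,2)$ coordinatewise. By \eqref{delta}, in the first case the omitted term is at most $Cw_j^2$ in absolute value. In the second case it is at most
$$
C\omega(L_0^{-1/d})\,\omega(L_1^{-1/d})^2=(L_0L_1^2)^{-b}K^{o(1)}\leq Cw_j^2,
$$
because $L_0L_1^2=\min\{K^3,m^2K\}\geq K^{2+c}$. So the terms without $e_{i,t}$ sum to $D+O(w_j^2)$.

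\textit{Part (3c)}. The remaining terms with $k=1$ add up to $\int\nabla\phi(\widehat u)\cdot d(\mu_1-u)$. Since $\nabla\phi(u)=(\log\rho+1,-\rho)$, replacing $\widehat u$ by $u$ turns this into the average $\Lambda^{(1)}$ of the summands in \eqref{lin} over block $1$. By \eqref{ma}, \eqref{zeta} and \eqref{mK}, the replacement costs at most
\begin{equation}\label{one}
C\eta m^{-1/2}\leq CK^{1/2}/m\leq Cw_j^2
\end{equation}
in $L^s$. A term with $k\geq2$ and exactly one factor $e_{i,t}$ obeys the same bound, because its coefficient is $O(\eta)$ by \eqref{delta}.

Every other term is a finite sum of expressions $\int\varphi g\,de$ of the following form. The function $\varphi$ is nonrandom and bounded by $C$. The factor $e$ is a component of an $e_{i,t}$ whose index $i$ is largest among those present. The function $g$ is a product of one or two components of the other $e_{i,t}$. All these factors come from different blocks, and the indices $i$ in $g$ have sum at most $2$.

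Let $x$ be the product of the numbers $L_i/m$ over the factors of $g$. These numbers all lie on the same side of $1$, and $x\leq K/m$. By \eqref{mc}, independence and the last inequality of \eqref{zeta},
$$
\big\|\,|g|_\infty\big\|_s\leq CK^{2\zeta}\max\{x,x^{1/2}\}\leq C(mx)^{1/2}.
$$
If $g$ has one factor, then this bound and \eqref{mb}, applied to the constant function $1$, give $\|[g]\|_s\leq Cx^{1/2}$. If $g$ has two factors, apply \eqref{mb} conditionally on one of them and use the case just treated. Again $\|[g]\|_s\leq Cx^{1/2}$. Finally, \eqref{ma}, applied conditionally on $g$, yields
$$
\Big\|\int\varphi g\,de\Big\|_s\leq C(x/m)^{1/2}\leq CK^{1/2}/m\leq Cw_j^2.
$$

We have proved that $\|(V-D-\Lambda^{(1)})\ind_{\Omega_0}\|_s\leq Cw_j^2$. Let $V_j$ be the mean of the four versions of $V$ obtained by cyclic permutation of the blocks, and let $E_j$ be the intersection of the four versions of $\Omega_0$. Then
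\begin{equation}\label{Vj}
\|(V_j-D-\Lambda_{n_j})\ind_{E_j}\|_s\leq Cw_j^2,\qquad \p(E_j^c)=O(K_j^{-M})\quad\mbox{for every }M>0.
\end{equation}

\textit{Step 4}. Let $S_j$ be the point of the interval $[H_j-j^{-2},H_j+j^{-2}]$ nearest to $V_j$. By Lemma \ref{l1}, for \emph{arbitrary} $\PP$ and $\QQ$,
\begin{equation}\label{Suniv}
|S_j|\leq j+1,\qquad \e|S_j-D_j|\leq Cj^{-2}.
\end{equation}
We claim that for $p,q\in\HH$ this correction does no harm:
\begin{equation}\label{Ssmooth}
\|S_j-D-\Lambda_{n_j}\|_s\leq Cw_j^2,\qquad j\geq1.
\end{equation}
Put $W:=D+\Lambda_{n_j}-H_j$. Projection onto an interval is $1$-Lipschitz, so
$$
|S_j-D-\Lambda_{n_j}|\leq|V_j-D-\Lambda_{n_j}|\,\ind_{E_j}+(|W|-j^{-2})^++Cj\,\ind_{E_j^c}.
$$
By Lemma \ref{l1} and \eqref{HJ}, $\|W\|_r\leq C_r2^{-cj}$ for all $r\geq1$, with $c$ independent of $r$. For any $M\geq1$ we have $(|W|-j^{-2})^+\leq j^{2M}|W|^M$. Hence the $L^s$ norms of the last two terms decrease faster than any power of $K_j$. Together with \eqref{Vj} and \eqref{reg}, this proves \eqref{Ssmooth} for large $j$. For the remaining $j$ it holds by boundedness.

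\medskip
\textit{Step 5}. Let $n\geq n_1$; for smaller $n$ we use the estimate constructed for $n_1$. Put $i=i(n):=\max\{j:n_j\leq n\}$. Let $\widehat S_n$ be the mean of the statistic $S_i$ over the $n$ windows $(Z_{t+1},\ldots,Z_{t+n_i})$, $t=1,\ldots,n$, with indices taken modulo $n$. Each observation lies in equally many windows, and $n<n_{i+1}\leq Cn_i$. So \eqref{Ssmooth} gives
\begin{equation}\label{fixed}
\|\widehat S_n-D-\Lambda_n\|_s\leq Cw_i^2\leq C\varepsilon_{i}\,n^{-\gamma},\qquad p,q\in\HH.
\end{equation}
Condition \eqref{test} has not been used so far.

For $j\geq2$, split $Z_1,\ldots,Z_{n_j}$ into consecutive blocks of length $n_{j-1}$. Let $\Delta_j$ be $S_j$ minus the mean of $S_{j-1}$ over these blocks. Then $\e\Delta_j=\e S_j-\e S_{j-1}$ and, by \eqref{Suniv},
\begin{equation}\label{Duniv}
\e|\Delta_j-(D_j-D_{j-1})|\leq Cj^{-2}\quad\mbox{for all }\PP,\QQ.
\end{equation}
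For $p,q\in\HH$ the terms $D+\Lambda_{n_j}$ cancel in $\Delta_j$, and \eqref{Ssmooth} gives
\begin{equation}\label{Dsmooth}
\|\Delta_j\|_s\leq Cw_j^2.
\end{equation}

Set $c_0:=(\sum_j\varepsilon_j)^{-1}$ and $\pi_j:=c_0\varepsilon_j(n/n_j)^a$ for $j>i$. These numbers are positive and have sum at most one. By means of $U$, draw $J$ equal to $j$ with probability $\pi_j$, $j>i$, and equal to $0$ with the remaining probability. Define
\begin{equation}\label{T}
(T_n,N_n):=\begin{cases}(\widehat S_n,\ n),&J=0,\\[2pt](\widehat S_n+\Delta_J/\pi_J,\ n_J),&J>i.\end{cases}
\end{equation}

Let $\PP$, $\QQ$ be arbitrary. As $D_j\geq D_{j-1}$, relation \eqref{Duniv} implies
$$
\e(T_n-\widehat S_n)^-=\sum_{j>i}\e\Delta_j^-<\infty.
$$
Since $\widehat S_n$ is bounded, $\e T_n^-<\infty$. Summing the positive and negative parts separately, we obtain
$$
\e T_n=\e S_i+\sum_{j>i}\e\Delta_j=\lim_{j\to\infty}\e S_j=D,
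$$
the value $+\infty$ included. If $D<\infty$, then \eqref{Suniv} and \eqref{Duniv} also give
$$
\e|T_n-D|\leq\e|\widehat S_n-D|+\sum_{j>i}\e|\Delta_j|\leq2(D-D_i)+C/i\to0,\qquad n\to\infty.
$$
Next,
$$
\e(N_n-n)^a\leq\sum_{j>i}\pi_jn_j^a=c_0n^a\sum_{j>i}\varepsilon_j=o(n^a).
$$
Finally, let $p,q\in\HH$. By \eqref{Dsmooth} and the identity $a(s-1)=\gamma s$,
$$
\e|T_n-\widehat S_n|^s=\sum_{j>i}\pi_j^{1-s}\,\e|\Delta_j|^s\leq Cn^{-\gamma s}\sum_{j>i}\varepsilon_j^{1-s}(w_j^2n_j^{\gamma})^s\leq Cn^{-\gamma s}\sum_{j>i}\varepsilon_j.
$$
With \eqref{fixed} this yields \eqref{propbounds}. Proposition \ref{prop} and Theorem \ref{th1} are proved. $\square$

\section{Proof of Theorem \ref{th2}}

Proposition \ref{prop} shows that (i) implies (ii). Statement (ii) implies (iii) because the uniform density belongs to $\HH$. It remains to derive (i) from (iii), and it is enough to do so for $\gamma<1$. Indeed, if (iii) held with $\gamma\geq1$, then by decreasing $s$ it would hold with $\gamma<1$ arbitrarily close to $1$, where \eqref{test} fails.

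From now on $\QQ$ is uniform on $I$, and we write $D(p):=\int_Ip\log p\,dx$. In \textit{Step 1} we bound the information that a stopped sample carries about an oscillation on one scale. In \textit{Step 2} we place independent oscillations on all fine scales. \textit{Step 3} finds the cost of each scale and \textit{Step 4} adds these costs.

\medskip
\textit{Step 1}. Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)^d$ such that $|\psi|\leq1$ and $\int\psi=0$. Let $\psi_{j,1},\ldots,\psi_{j,K_j}$ be the functions $\psi(2^jx-z)$, $z\in\{0,\ldots,2^j-1\}^d$. They are supported in different dyadic cubes. For $\xi\in\R^{K_j}$ set $g_{j,\xi}:=\sum_k\xi_k\psi_{j,k}$.

\begin{lem}\label{l3}
Let $f\in\mathcal{C}$ and $0<\alpha\leq1/4$, and let $\xi$ be uniform on $\{-1,1\}^{K_j}$. Denote by $\p_0$ the law of $(U,Z_1,Z_2,\ldots)$ for $p=f$, and by $\p_1$ the average over $\xi$ of its laws for $p=f+\alpha g_{j,\xi}$. Then
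\begin{equation}\label{gap}
\e_\xi D(f+\alpha g_{j,\xi})-D(f)\geq\alpha^2|\psi|_2^2/4.
\end{equation}
Moreover, for every bounded stopping time $\tau$ and every bounded $\F_\tau$-measurable $W$,
\begin{equation}\label{change}
|\e_1W-\e_0W|\leq C\,\frac{\alpha^2}{K_j^{1/2}}\,(\e_1\tau^2)^{1/2}\,(\e_0W^2+\e_1W^2)^{1/2},
\end{equation}
where $C$ is an absolute constant.
\end{lem}

\textit{Proof}. The second derivative of $x\log x$ is at least $1/2$ on $(0,2]$. Since $\e_\xi g_{j,\xi}=0$ and $|g_{j,\xi}|_2=|\psi|_2$, Taylor's formula gives \eqref{gap}.

For \eqref{change}, consider $\xi$ jointly with the observations under the mixture and put $M_t:=\e_1(\xi|\F_t)$. This is a martingale in the Euclidean space $\R^{K_j}$, with $M_0=0$. The likelihood factorizes over the dyadic cubes, so the signs $\xi_k$ are conditionally independent given $\F_t$. If $X_{t+1}$ falls into the $k$-th cube, only the $k$-th coordinate of $M_t$ changes. By the Bayes formula it moves from a value $x$ to
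$$
\frac{x+z}{1+xz}=x+\frac{z(1-x^2)}{1+xz},\qquad z:=\frac{\alpha\psi_{j,k}(X_{t+1})}{f(X_{t+1})}.
$$
As $|x|\leq1$ and $|z|\leq2\alpha\leq1/2$, we get $|M_{t+1}-M_t|\leq4\alpha$. The Burkholder--Davis--Gundy inequality in a Hilbert space (see \cite{MR}), whose constant does not depend on the dimension, gives
\begin{equation}\label{BDG}
\e_1\max_{t\leq\tau}|M_t|^4\leq C\,\e_1\Big(\sum_{t=0}^{\tau-1}|M_{t+1}-M_t|^2\Big)^2\leq C\alpha^4\,\e_1\tau^2.
\end{equation}

Under $\p_1$ the conditional density of $X_{t+1}$ given $\F_t$ is $f_t:=f+\alpha g_{j,M_t}$, and
$$
\int_If_t\log\frac{f_t}{f}\,dx\leq\int_I\frac{(f_t-f)^2}{f}\,dx\leq\frac{2\alpha^2}{K_j}\,|M_t|^2.
$$
The density of $\p_1$ with respect to $\p_0$ on $\F_\tau$ is $\ell:=\prod_{t<\tau}(f_t/f)(X_{t+1})$. Since $\{t<\tau\}\in\F_t$, the Cauchy--Schwarz inequality and \eqref{BDG} show that
$$
\e_1\log\ell\leq\frac{2\alpha^2}{K_j}\,\e_1\sum_{t=0}^{\tau-1}|M_t|^2\leq\frac{2\alpha^2}{K_j}\,\e_1\Big(\tau\max_{t\leq\tau}|M_t|^2\Big)\leq\frac{C\alpha^4}{K_j}\,\e_1\tau^2.
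$$
The squared Hellinger distance satisfies $\e_0(\sqrt\ell-1)^2\leq\e_1\log\ell$. Therefore
$$
|\e_1W-\e_0W|^2=\big|\e_0\big(W(\sqrt\ell+1)(\sqrt\ell-1)\big)\big|^2\leq2(\e_0W^2+\e_1W^2)\,\e_1\log\ell,
$$
which is \eqref{change}. $\square$

\medskip
\textit{Step 2}. Let $\Theta_j:=\{0\}\cup\{-1,1\}^{K_j}\subset\R^{K_j}$ and let $\Theta:=\prod_{j\geq1}\Theta_j$ carry the product topology. This is a compact metrizable space. Choose $c_1>0$ with $c_1\sum_jw_j\leq1/4$ and put
$$
p_\theta:=1+c_1\sum_{j\geq1}w_j\,g_{j,\theta_j},\qquad\theta\in\Theta.
$$
The map $\theta\mapsto p_\theta$ is continuous from $\Theta$ to $\mathcal{C}$.

Each $p_\theta$ belongs to $\HH$. To see this, take a cube of side $h\in(2^{-l-1},2^{-l}]$ and put $r:=\lfloor\beta\rfloor+1$. Replace the terms with $j\leq l$ by their Taylor polynomials of degree $r-1$ and omit the others. The error is at most
$$
C\sum_{j\leq l}w_j2^{(j-l)r}+C\sum_{j>l}w_j\leq Cw_l\leq C\omega(h),
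$$
because $w_{j+1}/w_j\to2^{-\beta}\in(2^{-r},1)$.

Let $(T,N)$ satisfy (iii) and set
$$
R:=\max\{N,|T|^{s/a}\}\geq1.
$$
Then $\e_\theta R^a<\infty$ for every $\theta$, where $\e_\theta$ refers to $p=p_\theta$. For $k\in\mathbb{N}$ the variable $R^a\ind\{R\leq k\}$ is bounded and $\F_k$-measurable, so its expectation is continuous in $\theta$. Hence $\theta\mapsto\e_\theta R^a$ is lower semicontinuous. By the Baire theorem it is bounded on a nonempty open set. Thus there are $j_0\in\mathbb{N}$, $\theta^0\in\Theta$ and $B<\infty$ such that
\begin{equation}\label{baire}
\e_\theta R^a\leq B\quad\mbox{whenever }\theta_j=\theta_j^0\mbox{ for all }j\leq j_0.
\end{equation}

Now make $\theta$ random. Its first $j_0$ coordinates are those of $\theta^0$. The other coordinates are independent, and $\theta_j$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{-1,1\}^{K_j}$. Let $\overline\p$ and $\overline\e$ refer to the resulting mixture. By \eqref{baire}, $\overline\e R^a\leq B$.

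\medskip
\textit{Step 3}. For $i\geq0$ introduce
$$
B_i:=\{2^{i-1}<R\leq2^i\},\qquad\tau_i:=\min\{N,2^i\},\qquad v_i:=\overline\e\min\{4^{-i}R^2,1\}.
$$
The variable $T\ind_{B_i}$ is $\F_N$-measurable and vanishes when $N>2^i$, so it is $\F_{\tau_i}$-measurable. Also
\begin{equation}\label{vi}
|T|\ind_{B_i}\leq2^{ia/s}\ind_{B_i},\qquad\overline\p(B_i)\leq4v_i,\qquad\overline\e\tau_i^2\leq4^iv_i.
\end{equation}

Fix $j>j_0$ and condition on all coordinates of $\theta$ except the $j$-th. Apply Lemma \ref{l3} with $\alpha=c_1w_j$ and with $f$ the density $p_\theta$ in which $\theta_j=0$. The conditional law of the observations is $(\p_0+\p_1)/2$, and $\alpha^2K_j^{-1/2}=c_1^2/\nu_j$. The variable $T$ is integrable under $\p_0$ and $\p_1$. Unbiasedness and \eqref{gap} give
\begin{equation}\label{split}
cw_j^2\leq\e_1T-\e_0T\leq\sum_{i\geq0}\big|\e_1(T\ind_{B_i})-\e_0(T\ind_{B_i})\big|.
\end{equation}
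Put $y_i:=\p_0(B_i)+\p_1(B_i)$. The $i$-th term in \eqref{split} is at most $2^{ia/s}y_i$. By \eqref{change} it is also at most
$$
C\,2^{ia/s}\nu_j^{-1}\,(y_i\,\e_1\tau_i^2)^{1/2}.
$$
Now average over the coordinates on which we conditioned. The mean of $y_i$ is $2\overline\p(B_i)$, and the mean of $\e_1\tau_i^2$ is at most $2\overline\e\tau_i^2$. The Cauchy--Schwarz inequality and \eqref{vi} yield
\begin{equation}\label{onescale}
w_j^2\leq C\sum_{i\geq0}2^{ia/s}\,v_i\min\{1,2^i/\nu_j\},\qquad j>j_0.
\end{equation}
The essential point is that the numbers $v_i$ are the same for all $j$.

\medskip
\textit{Step 4}. Multiply \eqref{onescale} by $\nu_j^\gamma$, use $a/s=a-\gamma$ and sum over $j$:
$$
\sum_{j>j_0}\varepsilon_j\leq C\sum_{i\geq0}2^{ia}v_i\sum_{j>j_0}\min\big\{(\nu_j/2^i)^{\gamma},\ (2^i/\nu_j)^{1-\gamma}\big\}.
$$
The inner sum is bounded uniformly in $i$, since $0<\gamma<1$ and $\nu_{j+1}/\nu_j\geq\sqrt2$. As $0<a<2$, we also have
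$$
\sum_{i\geq0}2^{ia}\min\{4^{-i}R^2,1\}\leq CR^a.
$$
Consequently $\sum_{j>j_0}\varepsilon_j\leq C\,\overline\e R^a\leq CB<\infty$. This is equivalent to \eqref{test}, and Theorem \ref{th2} follows. $\square$

\section{Proof of Theorem \ref{th3}}

The function $p\mapsto\e G(|T|)$ is lower semicontinuous on $\mathcal{C}$, being the supremum over $k$ of the continuous functions $p\mapsto\e(\min\{G(|T|),k\}\ind\{N\leq k\})$. So the sets
$$
\mathcal{C}_B:=\{p\in\mathcal{C}:\e G(|T|)\leq B\},\qquad B\in\mathbb{N},
$$
are closed. By the Baire theorem it suffices to show that they have empty interior.

Suppose that $f$ is an interior point of $\mathcal{C}_B$. Moving $f$ slightly towards the uniform density, we may assume $1/2<f<3/2$ on $I$. Then there is $\alpha\in(0,1/4]$ such that $f+\alpha g_{j,\xi}\in\mathcal{C}_B$ for all $j$ and all sign vectors $\xi$. Let $\p_0$ and $\p_{1,j}$ be the corresponding laws from Lemma \ref{l3}. Since $\e_{1,j}G(|T|)\leq B$, the laws of $T$ under $\p_{1,j}$, $j\geq1$, are uniformly integrable.

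Put $A_k:=\{N\leq k,\ |T|\leq k\}\in\F_k$. For fixed $k$, inequality \eqref{change} with $\tau=k$ gives
$$
\e_{1,j}(T\ind_{A_k})\to\e_0(T\ind_{A_k}),\qquad\p_{1,j}(A_k^c)\to\p_0(A_k^c),\qquad j\to\infty.
$$
Moreover, $\p_0(A_k^c)\to0$ as $k\to\infty$. By uniform integrability, $\e_{1,j}T\to\e_0T$. But unbiasedness and \eqref{gap} give $\e_{1,j}T-\e_0T\geq\alpha^2|\psi|_2^2/4$ for every $j$, a contradiction. $\square$

\appendix
\section{Proofs of auxiliary results}

\textit{Proof of Lemma \ref{l1}}. 1) For $\kappa\in[0,1/2]$ put
$$
\Phi_j(\kappa):=\sum_{A\in\mathcal{A}_j}\phi_\kappa(\PP(A),\QQ(A)).
$$
This is the divergence between $(1-\kappa)\PP+\kappa\QQ$ and $\kappa\PP+(1-\kappa)\QQ$ restricted to $\sigma(\mathcal{A}_j)$. The partitions are nested, so $\Phi_j(\kappa)$ is nondecreasing in $j$ by the log-sum inequality. As a function of $\kappa$ it is convex, lower semicontinuous, nonnegative and zero at $1/2$. Hence it is nonincreasing and tends to $\Phi_j(0)$ as $\kappa\to0$. Therefore $D_j=\Phi_j(\kappa_j)$ increases to $\sup_j\Phi_j(0)$. This supremum equals $D$, because the partitions generate the Borel $\sigma$-algebra and the divergence is continuous along increasing $\sigma$-algebras (see \cite{EH}, Theorem 21).

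For $x,y\geq0$, not both zero, the ratio of the two arguments of $\phi$ in the definition of $\phi_\kappa$ lies in $[\kappa,1/\kappa]$. It follows that $0\leq H_j\leq\log(1/\kappa_j)\leq j$, and that both partial derivatives of $\phi_\kappa$ are bounded by $1/\kappa$ in absolute value. Writing $\widehat\PP$, $\widehat\QQ$ for the empirical measures, we get
$$
|H_j-D_j|\leq\kappa_j^{-1}\sum_{A\in\mathcal{A}_j}\big(|\widehat\PP(A)-\PP(A)|+|\widehat\QQ(A)-\QQ(A)|\big).
$$
There are at most $C2^{jd/4}$ cells. Use the Cauchy--Schwarz inequality and apply \eqref{HJ} to the vectors of cell indicators, which have Euclidean norm one. This gives
$$
\|H_j-D_j\|_r\leq C2^{j/16}\,(2^{jd/4}/n_j)^{1/2}\leq C2^{j/16-jd/8}\leq C2^{-j/16}.
$$

2) Let $f\in\HH$. On a dyadic cube of side $2^{-i-1}$, the function $(\Pi_{K_{i+1}}-\Pi_{K_i})f$ is a polynomial of bounded degree, bounded by $Cw_i$ in view of \eqref{approx}. So its gradient there is at most $C2^iw_i$. Summing over $i<l$ and using \eqref{approx} once more, we see that the oscillation of $f$ on a dyadic cube of side $2^{-l}$ is at most $C\sum_{i=0}^l2^{i-l}w_i\leq C2^{-cl}$.

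Since $p$ and $q$ are bounded away from zero and infinity, it follows that $|\PP(A)/\QQ(A)-\rho(x)|\leq C2^{-cj}$ for $x\in A\in\mathcal{A}_j$, $A\subset I$. The other cells have zero mass. By homogeneity,
$$
D_j=\sum_{A\subset I}\QQ(A)\,\phi_{\kappa_j}\big(\PP(A)/\QQ(A),1\big),\qquad D=\int_I\phi(\rho,1)\,d\QQ.
$$
It remains to note that $|\phi_\kappa(t,1)-\phi(t',1)|\leq C(\kappa+|t-t'|)$ for $t,t'$ in a compact subinterval of $(0,\infty)$. $\square$

\medskip
\textit{Proof of Lemma \ref{l2}}. Let $X$ have density $f$. We have $\int ge\,dx=\int\Pi_Lg\,d(\mu-f)$ and $[\Pi_Lg]\leq C[g]$. So \eqref{ma} follows from \eqref{HJ} applied to $g(X)$ and to $(\Pi_Lg)(X)$.

For \eqref{mb}, apply \eqref{HJ} in $L^2(I)$ to $W=g(\cdot)\Pi_L(\cdot,X)$. The bounds on the kernel give $\e|W|_2^2\leq CL|g|_2^2$ and $|W|_2\leq CL^{1/2}|g|_\infty$.

For \eqref{mc}, take an orthonormal basis of the range of $\Pi_L$ by rescaling a fixed polynomial basis to each cube. It has at most $CL$ elements, each bounded by $CL^{1/2}$. If $c_k$ are the coefficients of $e$, then $|e|_\infty\leq CL^{1/2}\max_k|c_k|$. Put $r':=\max\{r,1/\zeta\}$. By \eqref{HJ}, $\|c_k\|_{r'}\leq C(m^{-1/2}+L^{1/2}/m)$. Also $\|\max_k|c_k|\|_{r'}\leq(CL)^{1/r'}\max_k\|c_k\|_{r'}$. These three bounds imply \eqref{mc}. $\square$

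\medskip
\textit{Proof of Corollary \ref{cor2}}. 1) Let $(\xi_t,\eta_t)$ be independent copies of the pair of vectors. Their mutual information is the divergence of the joint law from the product of the marginals. Apply Theorem \ref{th1} to $X_t:=(\xi_{3t},\eta_{3t})$ and $Y_t:=(\xi_{3t-1},\eta_{3t-2})$.

2) Let $\QQ$ have density $q(x)=c_d(1+\|x\|)^{-d-1}$, and simulate the $Y_t$ by auxiliary randomization. By assumption $\log q(X)$ is integrable, and the entropy equals $-\e\log q(X)-D(\PP||\QQ)$. By Theorem \ref{th1} this is the expectation of $-n^{-1}\sum_{t\leq n}\log q(X_t)-T_n$. $\square$

\end{document}
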